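\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.15in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{How Much of BIC Is DIC?\\ \large Incentive Rank and the Cost of Dominant Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a finite quasilinear environment with \(n\) agents, independent private types, and incentive rank at most \(r\geq1\). If agents can be excluded, every Bayesian incentive-compatible mechanism has a dominant-strategy counterpart that multiplies every type's interim gain, and the expected gain in surplus, by one common factor of order \(1/(\sqrt r\log n)\). No factor above order \(1/\min\{n,\sqrt r\}\) can be guaranteed. With \(m\) freely disposable prizes, order \(1/\log(nm)\) is attainable, and no factor above order \(1/\min\{n,\log m\}\) can be guaranteed. Without exclusion, the best guarantee relative to a default of the designer's choice is exactly \(1/n\), already at rank two.
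\end{abstract}

\section{Introduction}

A designer holds a Bayesian incentive-compatible (BIC) mechanism and would prefer one that is dominant-strategy incentive compatible (DIC). With independent scalar types and linear utility, she can make the exchange for free (Manelli and Vincent, 2010; Gershkov et al., 2013). Whitmeyer (2026) identifies the limit of this result. A finite utility domain permits a free exchange in every environment only if its \textit{incentive rank}, the number of indices through which types affect the valuation of prizes, is at most one. Most domains have higher rank. How much must the designer give up on those?

I measure the loss by dilution. Run the BIC mechanism with probability \(\alpha\), and otherwise impose a default outcome. An \textit{\(\alpha\)-copy} is a DIC mechanism that is payoff-equivalent to this mixture. Exact equivalence is the case \(\alpha=1\). Because a copy treats all types proportionally, one guarantee on \(\alpha\) serves a designer who cares about revenue, surplus, or redistribution alike. Throughout, environments are finite, utility is quasilinear, the \(n\) agents have independent private types, and mechanisms may randomize.

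My main result concerns environments in which the designer can exclude any agent without changing what the others receive. Excluding everybody is the default. Preferences and feasibility constraints are otherwise arbitrary. At incentive rank \(r\geq1\), every BIC mechanism has an \(\alpha\)-copy with
\[
\frac1\alpha=O\bigl(\min\{n,\sqrt r\,\log n\}\bigr),
\quad\text{while some mechanisms require}\quad
\frac1\alpha=\Omega\bigl(\min\{n,\sqrt r\}\bigr).
\]
Up to the logarithm and the cap of \(n\), the worst-case cost of dominant strategies is the square root of the incentive rank. The guarantee does not otherwise depend on the prior or on the numbers of types, prizes, and alternatives. The copy is also simple: agents report in turn, and each faces a scaled-down version of her original interim menu unless her predecessors have asked for too much.

Two further results show what the power to withhold is worth. If the designer can withhold each of \(m\) prizes separately, the cost is \(O(\log(nm))\) at any rank. When \(n\) is at most a fixed power of \(m\), its worst-case order is exactly \(\min\{n,\log m\}\). If she cannot exclude at all, the worst-case cost jumps from \(1\) at rank one to \(n\) at rank two, even if she chooses the default. The negative results concern matching the interim utility of every type; they do not bound any single objective, such as revenue.

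The positive results rest on a fact about reduced forms. At a realized type profile, list each agent's \textit{interim} allocation. The list need not be feasible, since each entry averages over a different fiction about the other agents. I show that, at half of the profiles or more by prior probability, a suitable multiple of the list is feasible \textit{ex post}. The proof runs the original mechanism on a small random group of true types, simulates everybody else, and uses exclusion to remove the bias that the group's members impose on each other. For the negative results, I use indifferent types to show that a DIC copy has to remove such biases exactly.

\section{Environment and copies}

A \textit{utility domain} consists of finite sets \(T\) of types and \(X\) of prizes, with \(|X|\geq2\), and a function \(u\colon T\times X\to\R\), extended linearly to lotteries. An \textit{environment} adds agents \(I=[n]\coloneqq\{1,\dots,n\}\) with \(n\geq2\), a finite set \(\mathcal A\) of alternatives, a lottery \(\lambda_i(a)\in\Delta(X)\) for each agent and alternative, and an independent full-support prior on \(T^I\). Logarithms are natural unless a base is shown.

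A mechanism \((q,p)\) maps each report profile to a lottery \(q(\hat t)\in\Delta(\mathcal A)\) and payments \(p_i(\hat t)\). Agent \(i\)'s \textit{ex post} utility is
\[
\sum_{a\in\mathcal A}q^a(\hat t)\,u(t_i,\lambda_i(a))-p_i(\hat t).
\]
Let \(U_i(t_i,\hat t_i)\) be its expectation when the others are truthful. The mechanism is BIC if the truth maximizes \(U_i(t_i,\cdot)\), and DIC if the truth maximizes \textit{ex post} utility against all reports of the others. Mechanisms are \textit{payoff-equivalent} if they agree on each \(U_i(t_i,t_i)\) and on expected gross surplus, \(\E\sum_aq^a(t)\sum_iu(t_i,\lambda_i(a))\).

\begin{definition}
Let \(\alpha\in(0,1]\). An \textit{\(\alpha\)-copy} of \((q,p)\), relative to a default \(q^\circ\in\Delta(\mathcal A)\), is a DIC mechanism that is payoff-equivalent to \((\alpha q+(1-\alpha)q^\circ,\alpha p)\).
\end{definition}

\begin{definition}
Fix a null prize \(x_0\in X\). An environment \textit{permits exclusion} if, for all \(a\in\mathcal A\) and \(S\subseteq I\), some alternative gives \(\lambda_i(a)\) to each \(i\in S\) and \(x_0\) to everybody else. It \textit{permits free disposal} if, for all \(a\in\mathcal A\) and \(X_1,\dots,X_n\subseteq X\), some alternative gives each \(i\) the lottery obtained from \(\lambda_i(a)\) by moving the mass on \(X_i\) to \(x_0\).
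\end{definition}

Free disposal implies exclusion. Except in Theorem~\ref{thm:public}, the default is an alternative that gives everybody \(x_0\). I call utility net of \(u(t_i,x_0)\) a \textit{gain}. An \(\alpha\)-copy then multiplies every interim gain, and the expected gain in surplus, by \(\alpha\).

The copies that I build under exclusion have a special form. A \textit{rationing} of \((q,p)\) assigns each agent \(i\) a number \(s_i\in[0,1]\) that depends only on the reports of agents \(1,\dots,i-1\). She pays \(s_i\) times the interim payment attached to her report in \((q,p)\). She receives a lottery that, for every type, yields \(s_i\) times the gain from the interim lottery attached to that report. The alternative is drawn after everybody has reported. Her \textit{ex post} gain is thus
\begin{equation}\label{eq:ration}
s_i\,\bigl[U_i(t_i,\hat t_i)-u(t_i,x_0)\bigr].
\end{equation}
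Consequently, a rationing of a BIC mechanism is DIC. If \(\E s_i=\alpha\) for every \(i\), I say that it has \textit{rate} \(\alpha\). By independence, it is then an \(\alpha\)-copy.

\section{Incentive rank and the cost of dominant strategies}

Following Whitmeyer (2026), let \(r(u)\) be the rank of the matrix with entries
\[
u(t,x)-u(t,x_0)-u(t_0,x)+u(t_0,x_0).
\]
His Lemma 3.1 shows that the choice of \(t_0\) and \(x_0\) is immaterial. Below, \(c_0>0\) is an absolute constant, which I have not tried to optimize.

\begin{theorem}\label{thm:rank}
Let \(n\geq2\) and \(r\geq1\). Consider the environments with \(n\) agents and \(r(u)\leq r\) that permit exclusion.
\begin{enumerate}[nosep]
\item In each of them, every BIC mechanism has a rationing of rate \(\alpha\), and hence an \(\alpha\)-copy, for
\[
\alpha=\max\left\{\frac1n,\ \frac{c_0}{\sqrt r\,\log n}\right\}.
\]
\item In one of them, with \(u\geq0\), some BIC mechanism has no \(\alpha\)-copy for any \(\alpha>3/\min\{n,\lfloor\sqrt r\rfloor\}\).
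\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:disposal}
Let \(n,m\geq2\). Consider the environments with \(n\) agents and \(|X|\leq m\) that permit free disposal.
\begin{enumerate}[nosep]
\item In each of them, every BIC mechanism has a rationing of rate \(\alpha\), and hence an \(\alpha\)-copy, for \(\alpha=\max\{1/n,\ c_0/\log(nm)\}\).
\item If \(m\geq256\), then in one of them, with \(u\geq0\), some BIC mechanism has no \(\alpha\)-copy for any \(\alpha>7/\min\{n,\lfloor\log_{256}m\rfloor\}\).
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:public}
In every environment, every BIC mechanism has a \((1/n)\)-copy relative to some default. There is a domain with six types, three prizes, and incentive rank two on which this cannot be improved: for all \(n\geq2\) and \(\alpha>1/n\), some environment on that domain with \(n\) agents and three alternatives has a BIC mechanism with no \(\alpha\)-copy relative to any default.
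\end{theorem}

Rationing respects the usual side constraints of a design problem.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:rank} or~\ref{thm:disposal}, let \(\alpha\) be the rate in part 1. Suppose that the designer maximizes a linear combination of expected revenue, the expected gain in surplus, and the types' interim gains. She may require nonnegative interim gains, nonnegative expected revenue, and payments below given nonnegative caps. Then DIC mechanisms attain at least \(\alpha\) times the optimal BIC value.
\end{corollary}

\begin{proof}
A rationing of rate \(\alpha\) multiplies each term of the objective by \(\alpha\). It preserves the signs of interim gains and of expected revenue. Each of its payments is a convex combination of zero and the same agent's original payments.
\end{proof}

By \eqref{eq:ration}, nonnegative interim gains even become nonnegative \textit{ex post} gains.

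\begin{corollary}
Suppose that bundles of \(g\) goods are assigned to \(n\) agents, subject to any constraint under which taking goods away preserves feasibility. Types are finite in number and independent across agents. Every BIC mechanism has an \(\alpha\)-copy with \(1/\alpha=O(\sqrt{|T|}\log n)\), whatever the valuations of bundles. If valuations are additive, it has one with \(1/\alpha=O(\log(ng))\), whatever the correlation across goods.
\end{corollary}

\begin{proof}
For the first claim, let the prizes be the bundles and use \(r(u)\leq|T|\). For the second, let the prizes be the goods and \(x_0\). Represent a bundle by the lottery with mass \(1/g\) on each of its goods and the rest on \(x_0\), and multiply values by \(g\). This environment permits free disposal.
\end{proof}

\section{Sufficiency}

I treat exclusion and free disposal together. In both cases there are \(N\) \textit{components} \(c\), each owned by an agent \(i(c)\), and vectors \(y_c(a),M_c(t)\in\R^d\) such that
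\[
u(t,\lambda_i(a))-u(t,x_0)=\sum_{c\,:\,i(c)=i}\ip{M_c(t)}{y_c(a)}.
\]

Under exclusion, the matrix \(u(t,x)-u(t,x_0)\) has rank at most \(r+1\). It therefore factors as \(\ip{M(t)}{f(x)}\) in \(\R^{r+1}\), with \(f(x_0)=0\). Give each agent one component, the expectation of \(f\) under her lottery. Then \(N=n\) and \(d=r+1\). Under free disposal, give agent \(i\) one component \(\lambda_i(a)(x)\) for each \(x\neq x_0\). Then \(N\leq nm\) and \(d=1\).

Let \(P\subseteq(\R^d)^N\) be the convex hull of the vectors \(y(a)=(y_c(a))_c\). Any set of components of \(y(a)\) can be replaced by zeros, so convexity gives
\begin{equation}\label{eq:solid}
(z_c)_c\in P\ \text{ and }\ (g_c)_c\in[0,1]^N\quad\Longrightarrow\quad(g_cz_c)_c\in P.
\end{equation}
For an allocation rule \(q\), write \(y(t)\coloneqq\sum_aq^a(t)y(a)\in P\). For \(i=i(c)\), let \(Y_c(t_i)\coloneqq\E[y_c(t)\mid t_i]\). The list of interim allocations at \(t\) is \(Y(t)\coloneqq(Y_c(t_{i(c)}))_c\).

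\begin{proposition}\label{prop:feasible}
There is an absolute constant \(c_1\in(0,1)\) such that, for every allocation rule,
\[
\Pr\bigl[\beta Y(t)\in P\bigr]\geq\frac12,\qquad\text{where }\ \beta\coloneqq\frac{c_1}{\sqrt d\,\log(2Nd)}.
\]
\end{proposition}

The proof has three steps. First, among about \(\sqrt d\) disjoint groups of agents, up to a logarithm, at least half are nearly unbiased in each direction. Second, I use this to reconstruct an interim allocation exactly. Third, I form the groups at random, so that one procedure serves all agents. I then turn the proposition into a mechanism.

\subsection{Most groups are nearly unbiased}

In this subsection and the next, \(\Omega\) is a finite product probability space with full support, and \(\omega\) is a draw from it. A \textit{block} is a possibly empty set of coordinates.

\begin{lemma}\label{lem:entropy}
Let \(\varphi\colon\Omega\to\R\) satisfy \(\E|\varphi|\leq1\) and \(|\varphi|\leq R\). For disjoint blocks \(B_1,\dots,B_b\),
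\[
\sum_{j=1}^b\E\min\bigl\{(\E[\varphi\mid\omega_{B_j}]-\E\varphi)^2,1\bigr\}\leq16\log(1+R).
\]
\end{lemma}

\begin{proof}
Take \(\psi\colon\Omega\to[0,1+R]\) with mean one, and set \(\psi_j\coloneqq\E[\psi\mid\omega_{B_j}]\). Relative entropy with respect to a product measure is superadditive over disjoint blocks, so
\[
\sum_j\E[\psi_j\log\psi_j]\leq\E[\psi\log\psi]\leq\log(1+R).
\]
The function \(s\log s-s+1\) has its minimum, zero, at \(s=1\). Its second derivative is at least \(1/2\) on \((0,2]\), and it increases beyond \(2\). It is therefore at least \(\frac14\min\{(s-1)^2,1\}\). Hence \(\sum_j\E\min\{(\psi_j-1)^2,1\}\leq4\log(1+R)\).

Apply this to \(\psi=\varphi_\pm+1-\E\varphi_\pm\), where \(\varphi_\pm\) are the positive and negative parts of \(\varphi\). Conclude with \(\min\{(s-s')^2,1\}\leq2\min\{s^2,1\}+2\min\{s'^2,1\}\).
\end{proof}

Lemma~\ref{lem:entropy} controls one direction at a time. A union bound over directions in \(\R^d\) would call for at least order \(d\) blocks. The next lemma is the source of the square root. It uses two standard facts about independent random vectors \(\xi_1,\dots,\xi_b\).

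First, symmetrization and contraction (Ledoux and Talagrand, 1991, Chapters 4 and 6) give, for a \(1\)-Lipschitz function \(\chi\) and independent uniform signs \(\epsilon_j\),
\begin{equation}\label{eq:contraction}
\E\sup_{v\in V}\sum_j\bigl[\chi(\ip v{\xi_j})-\E\chi(\ip v{\xi_j})\bigr]\leq2\,\E\sup_{v\in V}\sum_j\epsilon_j\ip v{\xi_j}.
\end{equation}
Second, a function of \((\xi_j)_j\) that each argument can change by at most one exceeds its mean by \(s>0\) with probability at most \(e^{-2s^2/b}\) (McDiarmid, 1989).

\begin{lemma}\label{lem:uniform}
Let \(\xi_1,\dots,\xi_b\) be independent, finitely supported random vectors in \(\R^d\), and let \(V\subseteq\R^d\). Suppose that \(L\geq\log(200d+1)\), that \(b\geq600\sqrt d\,L\), and that
\[
\sum_j\E\min\{\ip v{\xi_j}^2,1\}\leq L\qquad\text{for every }v\in V.
\]
With probability at least \(1-2e^{-b/15}\), every \(v\in V\) satisfies \(|\ip v{\xi_j}|\leq1\) for at least \(b/2\) indices \(j\).
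\end{lemma}

\begin{proof}
Let \(\nu\) be the average of the laws of the \(\xi_j\). Set \(\eta\coloneqq L/b\), \(G\coloneqq200d\), and \(h\coloneqq4G\eta\). The hypotheses give
\begin{equation}\label{eq:sizes}
\eta\leq\frac1{600}\qquad\text{and}\qquad h\leq h\log(G+1)\leq\frac{800dL^2}b\leq\frac b{400}.
\end{equation}
Draw an independent auxiliary sample \(\zeta_1,\dots,\zeta_G\) from \(\nu\). For \(H\subseteq[G]\), define an ellipsoid and its support function by
\[
E_H\coloneqq\Bigl\{\sum_{\ell\notin H}a_\ell\zeta_\ell:\sum_\ell a_\ell^2\leq1\Bigr\},
\qquad
\|v\|_H\coloneqq\Bigl(\sum_{\ell\notin H}\ip v{\zeta_\ell}^2\Bigr)^{1/2}.
\]
Call \(H\) \textit{admissible} if \(|H|\leq h\) and \(\nu(E_H)\geq9/10\). Let \(V_H\coloneqq\{v\in V:\|v\|_H^2\leq h\}\). By \eqref{eq:sizes}, at most \((G+1)^h\leq e^{b/400}\) sets are admissible.

\smallskip
\textit{Step 1: each fixed \(v\in V\) lies in \(V_H\) for some admissible \(H\), with probability at least \(1/2\).} Take \(H\coloneqq\{\ell:|\ip v{\zeta_\ell}|>1\}\). Then
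\[
|H|+\|v\|_H^2=\sum_\ell\min\{\ip v{\zeta_\ell}^2,1\}
\]
has mean at most \(G\eta\), so it exceeds \(h\) with probability at most \(1/4\).

Draw one more point \(\zeta_0\) from \(\nu\), and set \(\zeta'_\ell\coloneqq\zeta_\ell\one\{|\ip v{\zeta_\ell}|\leq1\}\) for \(0\leq\ell\leq G\). Suppose that \(\zeta'_\ell\) lies outside the ellipsoid generated by the other \(G\) truncated points. Then some \(w\) has \(\ip w{\zeta'_\ell}^2>\sum_{k\neq\ell}\ip w{\zeta'_k}^2\). Thus the subspace \(\{(\ip w{\zeta'_k})_{k=0}^G:w\in\R^d\}\) contains a unit vector whose \(\ell\)th coordinate has square above \(1/2\). The \(\ell\)th diagonal entry of the orthogonal projection onto this subspace therefore exceeds \(1/2\). Since the trace is at most \(d\), there are at most \(2d\) such \(\ell\).

The truncated points are exchangeable, and \(\zeta'_1,\dots,\zeta'_G\) generate \(E_H\). Hence
\[
\E[1-\nu(E_H)]=\Pr[\zeta_0\notin E_H]\leq\eta+\frac{2d}{G+1}\leq\frac1{50}.
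\]
So \(\nu(E_H)<9/10\) with probability at most \(1/5\). Since \(1/4+1/5<1/2\), the step follows.

\smallskip
\textit{Step 2: a fixed \(V_H\) rarely contains a violation.} Fix the auxiliary sample and an admissible \(H\) with \(V_H\neq\emptyset\). Let
\[
F_H\coloneqq\sup_{v\in V_H}\sum_j\min\{|\ip v{\xi_j}|,1\}
\qquad\text{and}\qquad
\xi'_j\coloneqq\xi_j\one\{\xi_j\in E_H\}.
\]
Replacing each \(\xi_j\) by \(\xi'_j\) lowers \(\E F_H\) by at most \(b(1-\nu(E_H))\leq b/10\). For each \(v\in V\), the resulting sum has mean at most \(b\sqrt\eta\leq b/10\), by the Cauchy--Schwarz inequality. Write \(\xi'_j=\sum_{\ell\notin H}a_{j\ell}\zeta_\ell\) with \(\|a_j\|_2\leq1\). Then
\[
\E\sup_{v\in V_H}\sum_j\epsilon_j\ip v{\xi'_j}\leq\sqrt h\;\E\Bigl\|\sum_j\epsilon_ja_j\Bigr\|_2\leq\sqrt{hb}\leq\frac b{20}.
\]
By \eqref{eq:contraction}, \(\E F_H\leq3b/10\). McDiarmid's inequality gives \(\Pr[F_H>b/2]\leq e^{-2b/25}\).

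\smallskip
Finally, let \(\rho\) be the probability that the conclusion of the lemma fails. When it fails, choose a violating \(v\) as a function of \((\xi_j)_j\). This \(v\) is independent of the auxiliary sample. By Step 1, some admissible \(H\) has \(F_H>b/2\) with probability at least \(\rho/2\). By Step 2, that probability is at most \(e^{b/400-2b/25}\leq e^{-b/15}\).
\end{proof}

\subsection{Reconstructing an interim allocation}

Fix a function \(y\colon\Omega\to\R^d\). For \(t\in\Omega\) and a block \(B\), define
\[
Z_t(B)\coloneqq\bigl\{\E[g(\omega)y(\omega)\mid\omega_B=t_B]\ :\ g\colon\Omega\to[0,1]\bigr\}.
\]
These are the allocations obtained by keeping the true types in \(B\), simulating the others, and withholding the result with probability \(1-g(\omega)\). Let \(D\) be the convex hull of \(\{0\}\cup y(\Omega)\). Sums of sets below are Minkowski sums.

\begin{lemma}\label{lem:reconstruct}
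Let \(\delta\in(0,1/2]\), and set
\[
K\coloneqq\lceil\log(1/\delta)\rceil,\qquad L\coloneqq4096\log(1+d/\delta),\qquad b\coloneqq\lceil600\sqrt d\,L\rceil.
\]
Let \(B_{kj}\), for \(k\in[K]\) and \(j\in[b]\), be disjoint blocks. With probability at least \(1-\delta\) over a draw \(t\) from \(\Omega\),
\begin{equation}\label{eq:reconstruct}
\E y\ \in\ \frac8b\sum_{k=1}^K\sum_{j=1}^b4^{-k}Z_t(B_{kj})+3\delta D.
\end{equation}
\end{lemma}

\begin{proof}
I first set aside outliers. The functions \(\ip v{y(\cdot)}\) form a space of dimension at most \(d\), normed by \(\E|\cdot|\). By Auerbach's lemma, it has a basis of unit vectors \(\varphi_\ell\) whose coordinate functionals have norm one. So \(\sigma\coloneqq\sum_\ell|\varphi_\ell|\) satisfies \(\E\sigma\leq d\) and
\[
|\ip v{y(\omega)}|\leq\sigma(\omega)\,\E|\ip vy|\qquad\text{for all }v\text{ and }\omega.
\]
The set \(\Omega_0\coloneqq\{\sigma\leq d/\delta\}\) has probability at least \(1-\delta\).

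Next I use a single batch \(k\) of blocks. Let \(W\coloneqq\{\E[g'y]:g'\colon\Omega\to[-1,1]\}\), a compact convex set with support function \(v\mapsto\E|\ip vy|\). I claim that for each fixed \(g\colon\Omega\to[0,1]\), with probability at least \(1-2e^{-b/15}\),
\begin{equation}\label{eq:onestep}
\E[gy]\ \in\ \frac2b\sum_jZ_t(B_{kj})+\delta D+\frac1{16}W.
\end{equation}
To see this, let
\[
z\coloneqq\E[g\one_{\Omega_0}y],\qquad z_j\coloneqq\E[g\one_{\Omega_0}y\mid\omega_{B_{kj}}=t_{B_{kj}}],\qquad\xi_j\coloneqq16(z_j-z).
\]
The \(\xi_j\) are independent. Let \(V\coloneqq\{v:\E|\ip vy|\leq1\}\). For \(v\in V\), Lemma~\ref{lem:entropy} applies to \(g\one_{\Omega_0}\ip vy\) with \(R=d/\delta\). It gives \(\sum_j\E\min\{\ip v{\xi_j}^2,1\}\leq16^2\cdot16\log(1+d/\delta)=L\).

On the event of Lemma~\ref{lem:uniform}, every \(v\in V\) has \(\ip v{z_j}\geq\ip vz-1/16\) for at least half of the indices. By homogeneity,
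\[
\ip vz\leq\frac2b\sum_j\max\{\ip v{z_j},0\}+\frac1{16}\E|\ip vy|\qquad\text{for every }v\in\R^d.
\]
(If \(\E|\ip vy|=0\), both sides vanish.) The right side is the support function of \(\frac2b\sum_j[0,z_j]+\frac1{16}W\), so this set contains \(z\). Each segment \([0,z_j]\) lies in \(Z_t(B_{kj})\), and \(\E[gy]-z\in\delta D\). This proves \eqref{eq:onestep}.

Now I iterate, starting from \(g_1\equiv1\). Given \(g_k\colon\Omega\to[1/4,1]\), apply \eqref{eq:onestep} in batch \(k\) to \(g=g_k-1/8\). If it holds, write its element of \(W\) as \(\E[g'y]\), and set \(g_{k+1}\coloneqq1/2+g'/4\). This function takes values in \([1/4,3/4]\), and
\[
\E[g_ky]\ \in\ \frac2b\sum_jZ_t(B_{kj})+\delta D+\frac14\E[g_{k+1}y].
\]
The choice of \(g_{k+1}\) can be made to depend only on the coordinates of \(t\) in batches \(1,\dots,k\). These are independent of batch \(k+1\), so the claim applies again conditionally on them.

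Some batch fails with probability at most \(2Ke^{-b/15}\leq\delta\), because \(2K\leq\delta^{-2}\) and \(b\geq45\log(1/\delta)\). If none fails, unrolling the recursion gives the first term in \eqref{eq:reconstruct}, a term in \(\frac43\delta D\), and the remainder \(4^{-K}\E[g_{K+1}y]\in\delta D\).
\end{proof}

\subsection{Serving all agents at once}

\begin{proof}[Proof of Proposition~\ref{prop:feasible}]
Set \(\delta\coloneqq1/(4N)\), and take \(K\) and \(b\) from Lemma~\ref{lem:reconstruct}. Color the agents independently of each other and of their types. Each color \((k,j)\in[K]\times[b]\) has probability \(w_k\coloneqq2^{-k}/b\), and an agent is left blank with the remaining probability. Let \(S_{kj}\) be the set of agents with color \((k,j)\).

Fix a component \(c\), and let \(i=i(c)\). Apply Lemma~\ref{lem:reconstruct} on \(T^{I\setminus\{i\}}\) to the function \(y_c(t_i,\cdot)\) and the blocks \(S_{kj}\setminus\{i\}\). When \eqref{eq:reconstruct} holds at \(t_{-i}\), choose a representation
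\begin{equation}\label{eq:representation}
Y_c(t_i)=\frac8b\sum_{k,j}4^{-k}z_c^{kj}+3\delta e_c
\end{equation}
with terms in the corresponding sets. Otherwise set all \(z_c^{kj}\) and \(e_c\) to zero. Make these choices as functions of \(t\) and the \textit{other} agents' colors only.

For a fixed \(t\), let \(\gamma_c(t)\) be the probability over colorings that \eqref{eq:reconstruct} holds. The lemma gives \(\E[1-\gamma_c(t)]\leq\delta\). By Markov's inequality and a union bound, \(\gamma_c(t)\geq1/2\) for all \(c\) with probability at least \(1-2\delta N=1/2\). Fix such a \(t\).

For every coloring and every \((k,j)\),
\[
\bigl(\one\{i(c)\in S_{kj}\}\,z_c^{kj}\bigr)_c\in P.
\]
Indeed, this vector is the expectation of \((g_c(\omega)y_c(\omega))_c\), for some \([0,1]\)-valued functions \(g_c\), conditional on \(\omega_{S_{kj}}=t_{S_{kj}}\). Each vector in that average lies in \(P\), by \eqref{eq:solid}.

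Average these vectors with weights \(w_k\), which sum over \((k,j)\) to at most one. Then take the expectation \(\E'\) over colorings. Since \(z_c^{kj}\) is independent of its owner's color,
\[
A\coloneqq\Bigl(\sum_{k,j}w_k^2\,\E'z_c^{kj}\Bigr)_c\in P.
\]
Moreover, each \(e_c\), with zeros in all other components, lies in \(P\). Hence \(A'\coloneqq(\E'e_c/N)_c\in P\). Taking expectations in \eqref{eq:representation} and using \(w_k^2=4^{-k}/b^2\) gives
\[
\bigl(\gamma_c(t)Y_c(t_{i(c)})\bigr)_c=8bA+\tfrac34A'\in(8b+1)P.
\]
By \eqref{eq:solid}, \(Y(t)/(16b+2)\in P\). Finally, \(b=O(\sqrt d\log(2Nd))\).
\end{proof}

\begin{lemma}\label{lem:ration}
Every mechanism has a rationing of rate \(\beta/4\), with \(\beta\) as in Proposition~\ref{prop:feasible}, and a rationing of rate \(1/n\).
\end{lemma}

\begin{proof}
Let \(Y^i\) be \(Y(t)\) with all components not owned by \(i\) set to zero. It depends only on \(t_i\), and it lies in \(P\) by convexity and \eqref{eq:solid}. A rationing with multipliers \((s_i)_i\) exists whenever \(\sum_is_iY^i\in P\) at every profile. In particular, \(s_i\equiv1/n\) works.

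For the other rate, let \(\mathcal G_i\) be the event that \(\beta\sum_{j<i}Y^j\in P\). By Proposition~\ref{prop:feasible} and \eqref{eq:solid}, \(\Pr[\mathcal G_i]\geq1/2\). Set
\[
s_i\coloneqq\frac{\beta\,\one_{\mathcal G_i}}{4\Pr[\mathcal G_i]}\leq\frac\beta2.
\]
This depends only on the preceding reports and has mean \(\beta/4\). At any profile, let \(i\) be the last agent for whom \(\mathcal G_i\) holds; \(\mathcal G_1\) always does. Then
\[
\frac\beta2\sum_{j\leq i}Y^j=\frac12\Bigl(\beta\sum_{j<i}Y^j\Bigr)+\frac12\,\beta Y^i\in P.
\]
Since \(s_j=0\) for \(j>i\), \eqref{eq:solid} gives \(\sum_js_jY^j\in P\).
\end{proof}

\section{Necessity}

\subsection{Indifference makes copies rigid}

Both lower bounds under exclusion use one template. Each prize \(x\neq x_0\) carries a \textit{label} \(\ell(x)\in[k]\). There is a nonempty finite family \(\Phi\) of \textit{features} \(\phi\colon X\to[-1,1]\), each vanishing at \(x_0\). An agent is \textit{served} if her prize is not \(x_0\).

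Each \(\sigma\in[k]^n\) is a \textit{basic alternative}, which gives agent \(i\) a lottery over \(x_0\) and prizes labeled \(\sigma_i\). I require that, for each \(i\) and \(\sigma_i\), when \(\sigma_{-i}\) is uniform, agent \(i\) is served with the same probability \(\mu>0\) and every feature of her prize has mean zero. The set \(\mathcal A\) consists of everything obtainable from basic alternatives by disposal.

Call a lottery over \(\mathcal A\) \textit{unbiased at \(\sigma\)} if each agent \(i\) receives only \(x_0\) or prizes labeled \(\sigma_i\), and every feature of her prize has mean zero.

\begin{lemma}\label{lem:rigid}
Suppose that every lottery that is unbiased at some \(\sigma\) serves at most \(C\mu\) agents in expectation. Then there are a type set, a utility function \(u\geq0\) with \(r(u)\leq k+|\Phi|\), a prior, and a BIC mechanism with no \(\alpha\)-copy for any \(\alpha>(C+1)/n\). The same bound holds after adding further agents who always receive \(x_0\).
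\end{lemma}

\begin{proof}
Every type values \(x_0\) at zero. For \(\ell\in[k]\) and \(\phi\in\Phi\), the types and their values for \(x\neq x_0\) are
\[
\begin{array}{c|cccc}
\text{type}&o&\theta_\ell&\theta'_\ell&\theta_\phi^\pm\\\hline
\text{value}&0&1+2\cdot\one\{\ell(x)=\ell\}&2+2\cdot\one\{\ell(x)=\ell\}&2\pm\phi(x).
\end{array}
\]
These functions lie in the span of the label indicators and the features, so \(r(u)\leq k+|\Phi|\). Let \(\eta\coloneqq\mu/n^2\). The types \(\theta_\ell\) share probability \(1-\eta\) equally, and the others share \(\eta\) equally.

The mechanism assigns label \(\ell\) to the reports \(\theta_\ell\) and \(\theta'_\ell\), and charges them \(2\mu\). Any other report gets an independent uniform label and pays nothing. The mechanism selects the basic alternative given by the labels and excludes the agents who pay nothing.

Under truthful reporting, labels are independent and uniform. Paying \(2\mu\) for a label therefore yields interim utility \(\mu\) or \(-\mu\) to \(\theta_\ell\), and \(2\mu\) or \(0\) to \(\theta'_\ell\), according as the label is \(\ell\) or not. It yields \(0\) to \(\theta^\pm_\phi\) and \(-2\mu\) to \(o\). So the mechanism is BIC. In an \(\alpha\)-copy, the four kinds of type have interim utilities \(0\), \(\alpha\mu\), \(2\alpha\mu\), and \(0\), respectively.

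Fix a copy, an agent, and the others' reports. Let \(v(\cdot)\) be her truthful \textit{ex post} utility. Let \(s^o\) and \(z^o\) be her probability of service and the mean of \(\phi\) when she reports \(o\). DIC requires
\[
v(\theta^\pm_\phi)\geq v(o)+2s^o\pm z^o.
\]
Hence \(v(\theta^+_\phi)+v(\theta^-_\phi)-2v(o)\geq4s^o\geq0\). The left side has mean zero over the others' types, so it vanishes everywhere by full support. Thus \(s^o=z^o=0\), both constraints bind, and \(v(\theta^+_\phi)=v(\theta^-_\phi)\).

Now suppose that she reports \(\theta_\ell\). Let \(s\) and \(\bar s\) be her probabilities of service with label \(\ell\) and with another label, and let \(z\) be the mean of \(\phi\). DIC requires
\[
v(\theta^\pm_\phi)\geq v(\theta_\ell)-s+\bar s\pm z
\qquad\text{and}\qquad
v(\theta'_\ell)\geq v(\theta_\ell)+s+\bar s.
\]
Hence \(v(\theta^+_\phi)+v(\theta^-_\phi)+2v(\theta'_\ell)-4v(\theta_\ell)\geq4\bar s\geq0\). Again the left side has mean zero, so \(\bar s=0\) and all three constraints bind. Since \(v(\theta^+_\phi)=v(\theta^-_\phi)\), it follows that \(z=0\). Moreover, \(s=v(\theta'_\ell)-v(\theta_\ell)\) has mean \(\alpha\mu\).

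The copy's lottery at the profile \((\theta_{\sigma_i})_i\) is therefore unbiased at \(\sigma\). Let \(s_i(\sigma)\) be its service probabilities. Except with probability at most \(n\eta\), all of an agent's opponents have types of the form \(\theta_\ell\). Averaging over uniform \(\sigma\) gives
\[
n\alpha\mu\leq\E_\sigma\sum_is_i(\sigma)+n^2\eta\leq(C+1)\mu.
\]

The argument uses only DIC and the interim utilities. Both survive averaging over the types of any added agents, which proves the last claim.
\end{proof}

\subsection{A quadratic-rank obstruction}

\begin{proposition}\label{prop:rank}
For each \(n\geq2\), the hypothesis of Lemma~\ref{lem:rigid} can be met with \(C=2\) and \(k+|\Phi|=n^2\).
\end{proposition}

\begin{proof}
Let \(k=n\). The non-null prizes are the pairs \((\ell,\tau)\in[n]\times[n]^{n-1}\), with label \(\ell\). Basic alternative \(\sigma\) gives agent \(i\) the prize \((\sigma_i,\sigma_{-i})\). The features are \(\one\{\tau_j=\ell'\}-1/n\), for \(j\in[n-1]\) and \(\ell'\in[n]\). This fits the template with \(\mu=1\).

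A lottery over \(\mathcal A\) draws a basic alternative \(\sigma'\) and a set \(S\) of served agents. Suppose that it is unbiased at \(\sigma\). Then \(j\in S\) implies \(\sigma'_j=\sigma_j\). For \(i\neq j\), the features of agent \(i\)'s prize thus give
\[
\Pr[i,j\in S]\leq\Pr[i\in S,\ \sigma'_j=\sigma_j]=\frac1n\Pr[i\in S].
\]
Summing over ordered pairs yields \(\E[|S|(|S|-1)]\leq\E|S|\). Hence \((\E|S|)^2\leq\E|S|^2\leq2\E|S|\), so \(\E|S|\leq2\).
\end{proof}

\subsection{An obstruction with fewer prizes}

The preceding example uses \(n^n\) non-null prizes. Theorem~\ref{thm:disposal} calls for a single exponential.

\begin{proposition}\label{prop:prizes}
For each \(n\geq2\), the hypothesis of Lemma~\ref{lem:rigid} can be met with \(C=6\) and \(|X|\leq256^n\).
\end{proposition}

\begin{proof}
Let \(k=2n\), \(\mu=2^{1-n}\), and \(J=64^n\). A \textit{box} is a product \(H\subseteq[k]^{n-1}\) of \(n-1\) sets, each of size \(n\). Its \textit{opposite} \(H^*\) is the product of their complements.

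Draw a box uniformly, and fix \(\tau,\tau'\in[k]^{n-1}\). Then \(\Pr[\tau\in H^*]=\mu\). The event that \(\tau\in H^*\) and \(\tau'\in H\) is impossible if \(\tau\) and \(\tau'\) agree in some coordinate. Otherwise its probability is
\[
\Bigl(\frac n{4n-2}\Bigr)^{n-1}=\mu^2\Bigl(1+\frac1{2n-1}\Bigr)^{n-1}\leq2\mu^2.
\]
Among \(J\) independent boxes, a given frequency deviates from its mean by \(\mu^2\) in a given direction with probability at most \(e^{-2J\mu^4}=e^{-32\cdot4^n}\). There are at most \(2(2n)^{2n}<e^{32\cdot4^n}\) frequencies to control, and \(\mu^2\leq\mu/2\). So there are boxes \(H_1,\dots,H_J\) such that, for all \(\tau\) and \(\tau'\),
\begin{equation}\label{eq:boxes}
|\{j:\tau\in H_j^*\}|\geq\frac{\mu J}2
\qquad\text{and}\qquad
|\{j:\tau\in H_j^*,\ \tau'\in H_j\}|\leq3\mu^2J.
\end{equation}

The non-null prizes are the pairs \((\ell,j)\in[k]\times[J]\), with label \(\ell\). Thus \(|X|=1+2n\cdot64^n\leq256^n\). Basic alternative \(\sigma\) gives agent \(i\) probability \(1/J\) of each prize \((\sigma_i,j)\) with \(\sigma_{-i}\in H_j\), and \(x_0\) otherwise. The features are \(\one\{j=j'\}-1/J\), for \(j'\in[J]\). When \(\sigma_{-i}\) is uniform, each prize \((\sigma_i,j)\) has probability \(\mu/J\), so this fits the template.

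Take a lottery that is unbiased at \(\sigma\) and serves agent \(i\) with probability \(s_i\). It gives her each prize \((\sigma_i,j)\) with probability \(s_i/J\). Call this prize \textit{marked} for her if \(\sigma_{-i}\in H_j^*\). By \eqref{eq:boxes}, the expected number of agents with marked prizes is at least \(\frac\mu2\sum_is_i\).

Under a basic alternative \(\sigma'\), agent \(i\) can receive a marked prize only if \(\sigma'\) agrees with \(\sigma\) in coordinate \(i\) and nowhere else. At most one agent qualifies, and by \eqref{eq:boxes} she receives a marked prize with probability at most \(3\mu^2\). Disposal can only lower this probability. Hence \(\frac\mu2\sum_is_i\leq3\mu^2\), that is, \(\sum_is_i\leq6\mu\).
\end{proof}

\subsection{A public decision}

Without exclusion, two dimensions suffice for the largest possible loss. Let
\[
T=\{(\pm1,0),(\pm2,0),(0,\pm1)\}\qquad\text{and}\qquad X=\{x_0,x_1,x_2\}.
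\]
Type \(t=(t^1,t^2)\) values the three prizes at \(0\), \(t^1\), and \(t^2\). The incentive rank is two.

\begin{proposition}\label{prop:public}
On this domain, for all \(n\geq2\) and \(\alpha>1/n\), some environment with \(n\) agents and three alternatives has a BIC mechanism with no \(\alpha\)-copy relative to any default.
\end{proposition}

\begin{proof}
The alternatives are the points \((0,0)\), \((1,0)\), and \((1,1)\). Identify a lottery over them with its mean \(w=(w^1,w^2)\). Call a type \textit{high} if \(t^1>0\). For small \(0<\eta<\varepsilon\), choose a full-support prior under which high types have probability \(\varepsilon\) and types other than \((\pm1,0)\) have probability \(\eta\). Set
\[
\rho\coloneqq(1-\varepsilon)^{n-1}
\qquad\text{and}\qquad
\gamma_i\coloneqq\frac in-\frac\varepsilon{1-\varepsilon}\sum_{j\neq i}\frac jn.
\]
The \(\gamma_i\) are strictly increasing in \(i\). For small \(\kappa>0\), let \(\lambda_i(w)\) put mass \(1/3+\kappa w^1\) on \(x_1\), mass \(1/3+\kappa(w^2-\gamma_iw^1)\) on \(x_2\), and the rest on \(x_0\). Drop a type-only term and measure utility and money in units of \(\kappa\). Agent \(i\)'s value is then
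\[
t^1w^1+t^2(w^2-\gamma_iw^1).
\]

The mechanism uses no payments. It selects \((0,0)\) if no report is high, \((1,i/n)\) if only agent \(i\)'s report is high, and \((1,0)\) otherwise. By reporting a high type rather than any other, agent \(i\) moves the expectation of \(w\) by \(\rho(1,\gamma_i)\), which is worth \(\rho t^1\) to her. So the mechanism is BIC. In an \(\alpha\)-copy relative to any default, her interim utility is \(\alpha\rho\max\{t^1,0\}\) plus a linear function of \(t\).

Fix a copy, an agent \(i\), and the others' reports, and let \(v\) be her truthful \textit{ex post} utility. For \(s\in\{-1,1\}\), let \((y_s,z_s)\) be the value of \((w^1,w^2-\gamma_iw^1)\) when she reports \((s,0)\). DIC requires
\[
v(0,\pm1)\geq v(s,0)-sy_s\pm z_s
\qquad\text{and}\qquad
v(2s,0)\geq v(s,0)+sy_s.
\]
So \(v(0,1)+v(0,-1)+2v(2s,0)-4v(s,0)\geq0\). This expression has mean zero, and therefore all the constraints bind everywhere. It follows that \(z_1=z_{-1}\) and that
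\[
\Delta_i\coloneqq y_1-y_{-1}=v(2,0)-v(1,0)+v(-2,0)-v(-1,0)
\]
has mean \(\alpha\rho\). Switching from \((-1,0)\) to \((1,0)\) thus moves \(w\) by \(\Delta_i(t_{-i})\,(1,\gamma_i)\), where \(|\Delta_i|\leq1\).

Restrict attention to profiles in \(\{(\pm1,0)\}^n\). Switching agents \(i\) and \(j\) in either order leads to the same point. Since \((1,\gamma_i)\) and \((1,\gamma_j)\) are linearly independent, \(\Delta_i\) does not depend on \(t_j\). So \(\Delta_i\) equals a constant \(\bar\Delta_i\) on these profiles. Switching all agents raises \(w^1\) by \(\sum_i\bar\Delta_i\), which is therefore at most one.

The remaining profiles have probability at most \(n\eta\), so \(\alpha\rho\leq\bar\Delta_i+2n\eta\) for each \(i\). Hence \(\alpha\leq(1/n+2n\eta)/\rho\), which is false when \(\varepsilon\) is small enough.
\end{proof}

\section{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
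By \eqref{eq:solid}, the rate of a rationing can always be lowered. Apply Lemma~\ref{lem:ration} with \(N=n\) and \(d=r+1\leq2r\). If \(r\leq n^2\), then \(\log(2Nd)\leq5\log n\), so \(\beta/4\geq c_0/(\sqrt r\log n)\) for \(c_0\coloneqq c_1/30\). If \(r>n^2\), the maximum in the statement is \(1/n\). This proves part 1.

For part 2, let \(n'\coloneqq\min\{n,\lfloor\sqrt r\rfloor\}\). The claim is vacuous if \(n'=1\). Otherwise apply Proposition~\ref{prop:rank} and Lemma~\ref{lem:rigid} with \(n'\) agents, and add \(n-n'\) agents who always receive \(x_0\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disposal}]
Part 1 is Lemma~\ref{lem:ration} with \(N\leq nm\) and \(d=1\). For part 2, argue as above with \(n'\coloneqq\min\{n,\lfloor\log_{256}m\rfloor\}\) and Proposition~\ref{prop:prizes}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:public}]
Given a BIC mechanism, let \(Q_i(t_i)\coloneqq\E[q(t)\mid t_i]\) and \(q^\circ\coloneqq\E q(t)\). Select the lottery \(\frac1n\sum_iQ_i(\hat t_i)\), and charge each agent \(1/n\) of the interim payment for her report. Her \textit{ex post} utility is \(U_i(t_i,\hat t_i)/n\) plus a term that her report does not affect, so this mechanism is DIC. Her interim lottery over alternatives is \(\frac1nQ_i(t_i)+(1-\frac1n)q^\circ\), so it is a \((1/n)\)-copy. Proposition~\ref{prop:public} supplies the rest.
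\end{proof}

\section{Relation to the literature}

Exact BIC-DIC equivalence is due to Manelli and Vincent (2010) for single-good auctions and to Gershkov et al.\ (2013) for social choice with scalar types. Kushnir and Liu (2019) extend it to a class of nonlinear utilities. The closest paper to this one is Whitmeyer (2026), from which I take the model and the notion of incentive rank. His theorem says when nothing is ever lost. Theorem~\ref{thm:rank} shows that, under exclusion, the same invariant governs how much can be lost. My bounds there differ by a factor of order \(\log n\), which I have not resolved, and my construction does not recover exact equivalence at rank one.

For several goods, Tang and Wang (2016), Yao (2017), and Yin (2026) establish strict gaps between optimal BIC and DIC revenue. Yao (2015) and Cai, Devanur, and Weinberg (2016) show that the gap is at most a constant factor for additive buyers whose values are independent across goods. These results concern one objective under the standard supply constraint. The prophet inequalities of Rubinstein (2016) and Zhang (2026) allow arbitrary downward-closed constraints, but they concern total value and require irrevocable choices. A rationing preserves a share of every type's payoff and may postpone its lottery until the end.

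The idea of offering single-agent menus in sequence and equalizing the chance of an offer comes from Alaei (2014). Bhawalkar et al.\ (2024) use contention resolution to obtain sequential BIC mechanisms that scale an interim rule by a constant, under constraints such as matroids and knapsacks. Lemma~\ref{lem:ration} is a simple device of this kind. The new ingredient is Proposition~\ref{prop:feasible}, which makes the device available without any structure on feasibility beyond exclusion.

Several tools are borrowed. Lemma~\ref{lem:entropy} follows the entropy proof of Chang's inequality by Impagliazzo, Moore, and Russell (2014). The scalar case of the resampling argument is close in spirit to reverse hypercontractivity (Mossel, Oleszkiewicz, and Sen, 2013). The projection argument in Lemma~\ref{lem:uniform} adapts the leverage-score bound of Cohen et al.\ (2015). The random boxes in Proposition~\ref{prop:prizes} were suggested by the set-disjointness protocol of H\aa stad and Wigderson (2007). Finally, the rigidity in Proposition~\ref{prop:public} is akin to that in Roberts (1979), and the \((1/n)\)-copy is a random mixture of unilateral rules in the sense of Gibbard (1977).

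\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alaei, S. (2014). Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. \textit{SIAM Journal on Computing} 43.
\item Bhawalkar, K., M. Mertzanidis, D. Mohan, and A. Psomas (2024). Mechanism design via the interim relaxation. arXiv:2407.12699.
\item Cai, Y., N. Devanur, and S. M. Weinberg (2016). A duality based unified approach to Bayesian mechanism design. \textit{STOC}.
\item Cohen, M., Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford (2015). Uniform sampling for matrix approximation. \textit{ITCS}.
\item Gershkov, A., J. Goeree, A. Kushnir, B. Moldovanu, and X. Shi (2013). On the equivalence of Bayesian and dominant strategy implementation. \textit{Econometrica} 81.
\item Gibbard, A. (1977). Manipulation of schemes that mix voting with chance. \textit{Econometrica} 45.
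\item H\aa stad, J., and A. Wigderson (2007). The randomized communication complexity of set disjointness. \textit{Theory of Computing} 3.
\item Impagliazzo, R., C. Moore, and A. Russell (2014). An entropic proof of Chang's inequality. \textit{SIAM Journal on Discrete Mathematics} 28.
\item Kushnir, A., and S. Liu (2019). On the equivalence of Bayesian and dominant strategy implementation for environments with nonlinear utilities. \textit{Economic Theory} 67.
\item Ledoux, M., and M. Talagrand (1991). \textit{Probability in Banach Spaces}. Springer.
\item Manelli, A., and D. Vincent (2010). Bayesian and dominant-strategy implementation in the independent private-values model. \textit{Econometrica} 78.
\item McDiarmid, C. (1989). On the method of bounded differences. In \textit{Surveys in Combinatorics}. Cambridge University Press.
\item Mossel, E., K. Oleszkiewicz, and A. Sen (2013). On reverse hypercontractivity. \textit{Geometric and Functional Analysis} 23.
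\item Roberts, K. (1979). The characterization of implementable choice rules. In \textit{Aggregation and Revelation of Preferences}. North-Holland.
\item Rubinstein, A. (2016). Beyond matroids: Secretary problem and prophet inequality with general constraints. \textit{STOC}.
\item Tang, P., and Z. Wang (2016). Optimal auctions for negatively correlated items. \textit{EC}.
\item Whitmeyer, M. (2026). Wherefore BIC = DIC? arXiv:2609.26223.
\item Yao, A. C.-C. (2015). An \(n\)-to-1 bidder reduction for multi-item auctions and its applications. \textit{SODA}.
\item Yao, A. C.-C. (2017). Dominant-strategy versus Bayesian multi-item auctions: Maximum revenue determination and comparison. \textit{EC}.
\item Yin, Z. (2026). Optimal multi-item auctions and the cost of dominant strategies. arXiv:2612.20462.
\item Zhang, H. (2026). Tight bounds for downward-closed prophet and secretary problems. arXiv:2611.16880.
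\end{list}}

\end{document}
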